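\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jk}{\overline{\jmath}_k}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Vav}{V^{\mathrm{av}}}
\newcommand{\Vco}{V^{\mathrm{co}}}
\newcommand{\Tav}{\mathcal{T}^{\mathrm{av}}}
\newcommand{\Tco}{\mathcal{T}^{\mathrm{co}}}
\newcommand{\HRL}{\mathcal{H}_{\mathrm{R}}^{\Lambda}}
\newcommand{\inner}[1]{\langle#1\rangle}
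\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\graph}{graph}

\title{\LARGE \bf Limit Sets of Two-Timescale Asymptotic Simulations of Hybrid Inclusions: Exact Characterizations and the Role of the Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\omega$-limit sets of bounded two-timescale asymptotic simulations of a hybrid inclusion are studied under the hybrid basic conditions, with no stability or structural assumption on the boundary layer.
Two reduced systems are introduced, both of which remember the chain class of the fast state. One averages the slow velocity over that class and the other convexifies it.
For all admissible step sizes, the family of limit sets lies between the families of chain transitive sets of these two systems. It equals the smaller family when the ratio of the step sizes varies slowly. It equals the larger one for every system if and only if slow time is concentrated in short, widely separated bursts.
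Resets that leave the slow state unchanged can be absorbed into the boundary layer.
As an application, almost every bounded sample path of a stochastic optimization algorithm with a restarted inner loop is shown to approach the critical set, for analytic objectives with isolated inner critical points and under a summability condition on the step sizes.
\end{abstract}

\section{Introduction}
This paper determines which sets can be limit sets of the two-timescale asymptotic simulations of Crisafulli and Teel \cite{CT}. Building on the single-timescale theory of \cite{BH,BHS,GT}, they proved that the slow iterates simulate a reduced hybrid inclusion $\HRL$ \cite[Thm.~2]{CT}. Here $\Lambda$ is a set-valued mapping whose graph contains the limit set, and the reduced flow map is the convex hull of the slow velocities over all fast states in $\Lambda(x_s)$ at which flow is possible. The slow limit set is therefore internally chain transitive for $\HRL$ \cite[Cor.~1]{CT}.

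This necessary condition is not sufficient, for three reasons. It mixes fast states between which the boundary layer cannot travel back and forth. It ignores the proportion of time spent near each fast state. It also counts every reset of the fast state as a jump of the reduced system, so that frequent resets hide the slow flow.

The non-hybrid literature starts from \cite{Borkar97}, where the fast dynamics have a globally stable equilibrium. Convexification over an attracting set is used in \cite{RB,YB}. Borkar \cite{Borkar25} treats general Lipschitz fast dynamics by averaging over all of their invariant measures, as Artstein and Vigodner \cite{AV} did for singular perturbations. These results allow features, such as Markov noise in \cite{YB,Borkar25}, that are not considered here. They too give necessary conditions only, in terms of an inclusion for the slow state alone.

We obtain conditions that are necessary and sufficient. Under the hybrid basic conditions, two families $\Tav\subset\Tco$ of compact subsets of the full state space are defined from the system data. The family $\Lcal(H)$ of limit sets attainable with admissible step sizes $H$ satisfies
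\[\Tav\subset\Lcal(H)\subset\Tco .\]
The first inclusion is an equality when the step size ratio varies slowly, as it does for power laws. The second is an equality for every system exactly when $H$ is sparse, a property typical of nested-loop implementations. For other step sizes only the two bounds are proved. As in \cite{CT}, boundedness is assumed and vanishing bias is allowed. Thus, attainable means attained by some asymptotic simulation, not necessarily by a given random algorithm.

Several ingredients are classical. Chain recurrence and its use in singular perturbations are due to Conley \cite{Conley78,Conley80}. Trajectories that alternate slow motion with instantaneous fast transitions are standard for relaxation oscillations \cite{MR}. Our averaged velocity is a pseudo-rotation set in the spirit of \cite{BS}, related to the averaging in \cite{Gaitsgory} and, for hybrid boundary layers, in \cite{WTN}. Realizing a chain transitive set by concatenating ever finer chains follows \cite{BH}. The contribution is the two-timescale characterization for general hybrid inclusions and its dependence on the step sizes. Section~\ref{sec:example} gives an application, and the proofs of the general results are in the Appendix.

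\emph{Notation:} Vectors $x=(x_s,x_f)\in\R^{n_s}\times\R^{n_f}=\R^n$ have a slow and a fast block. Such vectors, and pairs of them, are measured by the largest Euclidean norm of a block, and $\Ball$ is the closed unit ball. The convex hull is denoted by $\co$. The letter $r$ ranges over $\{s,f\}$. Hybrid arcs are as in \cite{GST}.

\section{Hybrid Inclusions}
We consider the singularly perturbed hybrid inclusion
\begin{equation}\label{eq:sys}
\begin{aligned}
x&\in C && \dot x_s\in F_s(x),\quad \eps\dot x_f\in F_f(x)\\
x&\in D && x^+\in G(x),
\end{aligned}
\end{equation}
and write $F:=F_s\times F_f$. The hybrid basic conditions \cite[Asm.~6.5]{GST} are in force throughout.

\begin{assumption}\label{ass:basic}
$C$ and $D$ are closed. $F$ and $G$ are outer semicontinuous and locally bounded. $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$.
\end{assumption}

\subsection{Slow and Fast Jumps}
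Let $\Gamma:=\graph(F)\cap(C\times\R^n)$ and $\Jcal:=\graph(G)\cap(D\times\R^n)$. A \emph{splitting} is a pair of closed sets with $\Jcal_s\cup\Jcal_f=\Jcal$ and $x_s=y_s$ for all $(x,y)\in\Jcal_f$. The set $\Jcal_f$ contains the resets that an algorithm performs without touching its slow variables. A splitting is fixed from now on. The \emph{trivial splitting} $\Jcal_s=\Jcal$, $\Jcal_f=\emptyset$ is always available and gives the setting of \cite{CT}.

\section{Two-Timescale Asymptotic Simulations}
\subsection{Hybrid Sequences and Step Sizes}
A \emph{complete hybrid sequence} $\Phi=(\phi_s,\phi_f)$ is an $\R^n$-valued function on the pairs $(k,j)$ visited by an infinite succession of steps from $(0,0)$. Each step is a \emph{jump} from $(k,j)$ to $(k,j+1)$ or a \emph{flow step of index $k$} from $(k,\jk)$ to $(k+1,\jk)$. The set $\omega(\Phi)$ consists of the accumulation points of $\Phi(k,j)$ as $k+j\to\infty$.

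Step sizes $H=\{(h_{s,k},h_{f,k})\}_{k=1}^\infty$ are \emph{admissible} if both sequences are positive, tend to zero, are not summable, and $\rho_k:=h_{s,k+1}/h_{f,k+1}\to0$. Put $\tau_{r,k}:=\sum_{i=1}^k h_{r,i}$ and
\[\Ical_{r,n,T}:=\{k>n:\tau_{r,k}\le\tau_{r,n}+T\}.\]

\begin{definition}\label{def:steps}
Admissible step sizes are \emph{slowly varying} if, for each $T>0$,
\[\lim_{n\to\infty}\sup_{k\in\Ical_{f,n,T}}|\rho_k/\rho_n-1|=0.\]
They are \emph{sparse} if, for all $0<\eta<L$, there is $S\subset\Z_{\ge0}$ such that
\begin{subequations}
\begin{gather}
|\tau_{f,k}-\tau_{f,k'}|\notin(\eta,L)\quad\forall k,k'\in S,\label{eq:sparse1}\\
\lim_{n\to\infty}\sum_{k\in\Ical_{s,n,1}\setminus S}h_{s,k+1}=0.\label{eq:sparse2}
\end{gather}
\end{subequations}
\end{definition}

The choice $h_{f,k}=k^{-a}$, $h_{s,k}=k^{-b}$ with $0<a<b\le1$ is slowly varying. A sparse example is $h_{f,k}=k^{-1/3}$, with $h_{s,k}=k^{-1/2}$ if $k$ is a perfect square and $h_{s,k}=k^{-2}$ otherwise. It mimics a nested loop in which ever longer inner runs separate the outer updates.

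\subsection{Asymptotic Simulations}
\begin{definition}\label{def:sim}
Let $\Phi$ be a bounded, complete hybrid sequence and $H$ be admissible. The pair $(\Phi,H)$ is a \emph{simulation} if the following hold.
\begin{enumerate}
\item If there are infinitely many flow steps, there is a bounded sequence $f_k\in\R^n$ such that all accumulation points of $(\Phi(k,\jk),f_k)$ lie in $\Gamma$ and, for each $r$ and $T>0$,
\begin{equation}\label{eq:KC}
\lim_{n\to\infty}\sup_{k\in\Ical_{r,n,T}}\Bigl|\sum_{i=n}^{k-1}h_{r,i+1}(\hat f_{r,i+1}-f_{r,i})\Bigr|=0,
\end{equation}
where $h_{r,k+1}\hat f_{r,k+1}:=\phi_r(k+1,\jk)-\phi_r(k,\jk)$.
\item Each jump is labeled slow or fast. The pairs $(\Phi(k,j),\Phi(k,j+1))$ at the jumps labeled $r$ accumulate only in $\Jcal_r$. Fast jumps leave $\phi_s$ unchanged, and infinitely many steps are not fast jumps.
\end{enumerate}
The family of all sets $\omega(\Phi)$, for simulations with step sizes $H$, is denoted by $\Lcal(H)$.
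\end{definition}

For the trivial splitting, these are precisely the two-timescale asymptotic simulations of \cite{CT}.

A \emph{segment} of $\Phi$ is a finite string of consecutive steps. Its \emph{slow time} and \emph{fast time} are the sums of $h_{s,k+1}$ and $h_{f,k+1}$ over its flow steps. Its \emph{length} is its slow time plus its number of slow jumps. The total length of a simulation is infinite. A property holds for \emph{late} segments if it holds for all those that start at a sufficiently large $k+j$.

\section{Characterization of the Limit Sets}
Fix a nonempty compact set $K\subset\R^n$, regarded as a candidate limit set. The objects below depend on $K$ through the compact sets
\[\Gamma^K:=\Gamma\cap(K\times\R^n),\qquad \Jcal_r^K:=\Jcal_r\cap(K\times K).\]
Let $M\ge1$ be such that $|v|\le M-1$ for all $(x,v)\in\Gamma^K$.

\subsection{Boundary Layer System}
The boundary layer freezes $x_s$, flows along $F_f$, and performs the fast jumps. We use its approximate solutions in $K$ and record a slow velocity along each of them.

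\begin{definition}\label{def:path}
Let $\delta\ge0$ and $a\in\R^{n_s}$. A \emph{$\delta$-path over $a$} of \emph{duration} $L\ge0$ consists of a hybrid arc $z$ in $\R^{n_f}$, with compact domain and ordinary time $\sigma\in[0,L]$, and a measurable $u:[0,L]\to\R^{n_s}$. Its \emph{points} $(a,z)$ must lie in $K+\delta\Ball$, and
\begin{align*}
((a,z),(u,\dot z))&\in\Gamma^K+\delta\Ball&&\text{for almost all }\sigma,\\
((a,z),(a,z^+))&\in\Jcal_f^K+\delta\Ball&&\text{at each jump}.
\end{align*}
If $L>0$, its \emph{mean} is $L^{-1}\int_0^Lu\,d\sigma$. A \emph{$\delta$-loop at $x$} is a $\delta$-path of duration at least $1$ that starts and ends at $x$.
\end{definition}

For $x,y\in K$, write $x\preceq y$ if, for every $\delta>0$, some $\delta$-path starts within $\delta$ of $x$ and ends within $\delta$ of $y$. This forces $x_s=y_s$. Let $R_K$ be the set of $x\in K$ that have a $\delta$-loop for every $\delta>0$. The \emph{chain class} of $x\in R_K$ is
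\[[x]:=\{y\in K:x\preceq y\preceq x\}.\]
Two sets of slow velocities are attached to it. The first is
\[\Vco(x):=\co F_s([x]\cap C).\]
The second, $\Vav(x)$, is the set of all $v$ such that, for every $\delta>0$, some $\delta$-loop at $x$ has mean within $\delta$ of $v$.

\begin{proposition}\label{prop:V}
Let $x\in R_K$. The sets $\Vav(x)\subset\Vco(x)$ are nonempty, compact, and convex, and depend only on $[x]$. If there is no infinite sequence with $(y^i,y^{i+1})\in\Jcal_f^K$ for all $i$, then $\Vav(x)=\co Y$, where $Y$ is the set of limits of means of $0$-paths in $[x]$ whose durations tend to infinity.
\end{proposition}

For a locally Lipschitz differential equation, the Krylov--Bogolyubov argument, Birkhoff's theorem, and ergodic decomposition identify $\co Y$. It is the set of integrals of $F_s$ against the invariant probability measures of the boundary layer that are supported in the single class $[x]$.

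\subsection{Reduced System}
Let $V$ stand for $\Vav$ or $\Vco$. The reduced system evolves in $K$, so it retains the fast state.

\begin{definition}\label{def:flow}
A \emph{$V$-flow} of length $T>0$ is a function $\psi=(\psi_s,\psi_f):[0,T]\to R_K$ such that:
\begin{enumerate}
\item $\psi_s$ is Lipschitz and $\dot\psi_s(t)\in V(\psi(t))$ for almost all $t$;
\item if $t_i<t_i'$, $t_i'-t_i\to0$, $\psi(t_i)\to x$, and $\psi(t_i')\to y$, then $x\preceq y$.
\end{enumerate}
A \emph{$V$-solution} in $K$ is a finite concatenation of $V$-flows, \emph{slow jumps} $(x,y)\in\Jcal_s^K$ of length $1$, and \emph{transits} $x\preceq y$ of length $0$. Each piece starts where the previous one ends, and lengths add.
\end{definition}

No regularity of $\psi_f$ is required. The second condition says that the fast state can move instantaneously only where the boundary layer can take it. The slow component of a $V$-solution is a hybrid arc, whose jumps are the slow jumps.

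\begin{definition}\label{def:trans}
$K$ is \emph{$V$-transitive} if, for all $x,y\in K$ and $\tau,\eps>0$, there are $m\ge1$ and points $x=x^0,\dots,x^m=y$ in $K$ with the following property. For each $l<m$, some $V$-solution in $K$ of length at least $\tau$ starts within $\eps$ of $x^l$ and ends within $\eps$ of $x^{l+1}$. The families of nonempty compact $\Vav$-transitive and $\Vco$-transitive sets are denoted by $\Tav$ and $\Tco$.
\end{definition}

Our first result describes the slow iterates over bounded horizons.

\begin{theorem}\label{thm:track}
Let $(\Phi,H)$ be a simulation, $K=\omega(\Phi)$, and $V=\Vco$. If $H$ is slowly varying, one may take $V=\Vav$ instead. Consider segments whose starting times $k+j$ tend to infinity and whose lengths tend to $\ell<\infty$. Along a subsequence, their first and last points converge to those of a $V$-solution in $K$ of length $\ell$. Moreover, the graphs of their slow iterates, parametrized by elapsed slow time and number of slow jumps, converge in Hausdorff distance to the graph of the slow component of that solution.
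\end{theorem}

In particular, every point of $\omega(\Phi)$ is the first point of a $V$-solution of length at least $1$. The next theorem is the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} hold and $H$ be admissible. For every splitting:
\begin{enumerate}
\item[(a)] $\Tav\subset\Lcal(H)\subset\Tco$.
\item[(b)] If $H$ is slowly varying, then $\Lcal(H)=\Tav$.
\item[(c)] If $H$ is sparse, then $\Lcal(H)=\Tco$.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(d)] There is a system without jumps for which $\Lcal(H)\ne\Tco$ whenever $H$ is admissible and not sparse.
\end{enumerate}
\end{theorem}

Thus $\Tco$ consists of the sets that are limit sets for some admissible step sizes, and $\Tav$ of those that are limit sets for all of them. In applications, the following invariance principle is convenient.

\begin{corollary}\label{cor:lasalle}
Let $\Phi$, $K$, and $V$ be as in Theorem~\ref{thm:track}. Let $U:K\to\R$ be continuous and no larger at the end of any $V$-solution in $K$ than at its start. Call $c$ \emph{stationary} if $U=c$ at both ends of some $V$-solution in $K$ of length at least $1$. If the set of stationary values has empty interior, then $U$ is constant on $K$.
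\end{corollary}

\begin{remark}\label{rem:source}
Take the trivial splitting and $K\subset\graph(\Lambda)$. Then $\Vco(x)$ is contained in the flow map of $\HRL$ at $x_s$, slow jumps project to jumps of $\HRL$, and transits do not move $x_s$. Hence the slow component of each $\Vco$-solution solves $\HRL$. With \cite[Lem.~2.3]{GT}, which permits chains to start near their initial point, Theorem~\ref{thm:main}(a) recovers the chain transitivity in \cite[Cor.~1]{CT}.

The improvement is strict, even for the smallest $\Lambda$. Let $C=\R^2$, $D=\emptyset$, $F_s=x_f-x_s$, $F_f=x_s+x_f-x_f^3$, and
\[K=\{(\xi^3-\xi,\xi):|\xi|\le2/\sqrt3\}.\]
This is a connected set of boundary layer equilibria, and $F_s$ takes both signs on each of its fibers. So every point of its slow projection is an equilibrium of $\HRL$ with $\graph(\Lambda)=K$, and of the averaged inclusion of \cite{Borkar25}. Neither result excludes $K$. However, the fibers are finite, so $\preceq$ is equality and $\Vco$-flows are continuous. Since $F_s>0$ at the point $\xi=2/\sqrt3$, where $x_s$ is maximal, no $\Vco$-flow starts there. By Theorem~\ref{thm:track}, $K$ is never a limit set.
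\end{remark}

\begin{remark}
The two families can differ. Let $x_f$ rotate at unit speed on the unit circle $\mathbb{S}^1$, with $C=\R\times\mathbb{S}^1$, $D=\emptyset$, and $F_s=x_{f,1}-x_s$. On $K=\{a\}\times\mathbb{S}^1$ we have $\Vav=\{-a\}$ and $\Vco=[-1-a,1-a]$. With slowly varying step sizes, $K$ is a limit set if and only if $a=0$. With sparse ones, it is a limit set if and only if $|a|\le1$.
\end{remark}

\section{Example - Stochastic Hybrid Optimization}\label{sec:example}
The example in \cite{CT} has a linear fast filter that is never reset. Here the fast subsystem solves a nonconvex problem and is reset persistently.

\subsection{Heavy Ball Inner Loop with Restarts}
We seek critical points of a function $\Psi(q,\xi)$.

\begin{assumption}\label{ass:psi}
$\Psi=N^{-1}\sum_{i=1}^N\Psi_i$ is real analytic and each $\Psi_i$ is continuously differentiable. For every $q$, the critical points of $\Psi(q,\cdot)$ are isolated.
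\end{assumption}

Let $x_s=q$ and $x_f=(\xi,p,\zeta)$, where $p$ is a momentum and $\zeta$ is a timer. Fix $\kappa>0$ and $0<T_1\le T_2$. On $C=\{\zeta\in[0,T_2]\}$, let
\begin{equation}\label{eq:HB}
F_s=-\nabla_q\Psi,\qquad F_f=(p,\,-\kappa p-\nabla_\xi\Psi,\,1).
\end{equation}
On $D=\{\zeta\in[T_1,T_2]\}$, let $G(q,\xi,p,\zeta)=(q,\xi,0,0)$. We use the splitting $\Jcal_f=\Jcal$, $\Jcal_s=\emptyset$.

\subsection{Two-Timescale Stochastic Approximation}
The algorithm starts in $C$. It may apply $G$ when $\zeta\ge T_1$, and it may take a flow step when $\zeta\le T_2$. The flow step of index $k$ is an Euler step for \eqref{eq:HB} with step sizes $h_{s,k+1},h_{f,k+1}$ and with $\Psi$ replaced by $\Psi_{y_{k+1}}$. The $y_k$ are independent and uniform on $\{1,\dots,N\}$. The restart rule is arbitrary, provided that the state from which the flow step of index $k$ is taken is a measurable function of $y_1,\dots,y_k$.

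\begin{theorem}\label{thm:app}
Let Assumption~\ref{ass:psi} hold, and let $H$ be admissible with $\sum_kh_{f,k}^{1+b}<\infty$ for some $b\ge1$. Along almost every bounded sample path, $\nabla\Psi(q,\xi)\to0$, $p\to0$, and $\Psi(q,\xi)$ converges.
\end{theorem}

\begin{proof}
By \cite[Prop.~4.2]{Benaim99}, martingale differences with bounded moments of order $2b$ satisfy \eqref{eq:KC} almost surely when $\sum_kh_{r,k}^{1+b}<\infty$. This summability holds for both $r$. Apply the result to the gradient errors multiplied by the indicator that the current state lies in $m\Ball$, for each integer $m$. Each restart is followed by a flow step, and the timer exceeds $T_2$ by at most one step size. Hence almost every bounded sample path is a simulation. Let $K\subset C$ be its limit set.

\emph{Step 1: the boundary layer.} Put $g:=\nabla_\xi\Psi$, $E:=\{x\in K:p=0,\ g=0\}$, and
\[U:=\Psi+\tfrac12|p|^2+\mu\inner{g,p}+\mu^2(\zeta/T_1)|g|^2.\]
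The Hessian of $\Psi$ is bounded on $K$. For small $\mu>0$, Young's inequality gives, for the boundary layer in $K$,
\begin{align*}
\dot U&\le-\tfrac\kappa2|p|^2-\tfrac\mu2|g|^2,\\
U^+-U&\le-\tfrac12|p+\mu g|^2-\tfrac{\mu^2}2|g|^2 .
\end{align*}
Both right sides are negative off $E$. On $E$ we have $U=\Psi$, and $\xi$ takes finitely many values on each fiber of $E$.

Suppose $c$ is not a value of $U$ on the fiber of $E$ over $a$. By compactness, for small $\delta$, flows of $\delta$-paths over $a$ decrease $U$ near the level $c$, and none of their jumps leads from $\{U\le c\}$ to $\{U\ge c\}$. Such $c$ are dense, so
\begin{equation}\label{eq:Umono}
x\preceq y\ \Longrightarrow\ U(y)\le U(x).
\end{equation}

Now take $\delta_i$-paths, $\delta_i\to0$, whose endpoints tend to $x$ and $y$ with $U(x)=U(y)$. By \eqref{eq:Umono} and Lemma~\ref{lem:paths}(b), $U\to U(x)$ uniformly along them. Suppose points on these paths tend to $x'\notin E$. Near $x'$, flows decrease $U$ at a fixed rate and jumps decrease it by a fixed amount. So, for large $i$, the remainder of the path has no jump, and its duration tends to zero. In particular $x'=y$.

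Applied to the first points of loops, this shows $R_K\subset E$. If instead $y\in E$, it shows that the paths approach one fiber of $E$ uniformly. Since $\xi$ is continuous along flows and moves by at most $2\delta_i$ at jumps, we obtain
\begin{equation}\label{eq:rigid}
\begin{gathered}
x\preceq y,\quad y\in E,\quad U(x)=U(y)\\
\Longrightarrow\ x\in E\text{ and $x,y$ have the same }(q,\xi).
\end{gathered}
\end{equation}
Consequently, $\Vco(x)=\{-\nabla_q\Psi(q,\xi)\}$ on $R_K$.

\emph{Step 2: an energy inequality} (compare \cite{AR} for time-dependent gradient flows). Let $\psi=(q,\xi,0,\zeta)$ be a $\Vco$-flow on $[0,T]$ and $w(t):=\Psi(q(t),\xi(t))$. Fix $t$ and let $t'\downarrow t$ along a sequence with $\psi(t')\to y$. Then $\psi(t)\preceq y\in E$. If $U(y)<w(t)$, the difference quotients of $w$ tend to $-\infty$. Otherwise $\xi(t')\to\xi(t)$ by \eqref{eq:rigid}.

In the latter case we use the {\L}ojasiewicz inequality \cite{Loj}: near a critical point $\xi_0$ of an analytic function $f$, one has $|f(\xi)-f(\xi_0)|\le c|\nabla f(\xi)|^\gamma$ for some $c>0$ and $\gamma>1$. Take $f=\Psi(q(t),\cdot)$. Since $\nabla_\xi\Psi(q(t'),\xi(t'))=0$ and $q$ is Lipschitz, $|\nabla f(\xi(t'))|=O(t'-t)$. Therefore
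\[w(t')-w(t)=\inner{\nabla_q\Psi(q(t),\xi(t)),q(t')-q(t)}+o(t'-t).\]
The upper right Dini derivative of $w$ is thus at most $M^2$ everywhere, and at most $-|\dot q|^2$ almost everywhere. Also, $\liminf_{t'\uparrow t}w(t')\ge w(t)$ by \eqref{eq:Umono}.

It follows that $\tilde w(t):=w(t)-(M^2+1)t$ is nonincreasing. Indeed, given $t_0$, let $t_1$ be the supremum of the $t$ such that $\tilde w\le\tilde w(t_0)$ on $[t_0,t]$. The left limit property extends the inequality to $t_1$, and the Dini bound then forces $t_1=T$. The increment of a nonincreasing function is at most the integral of its derivative, so
\[w(T)-w(0)\le-\int_0^T|\nabla_q\Psi(q(t),\xi(t))|^2dt.\]

\emph{Step 3: conclusion.} By Steps 1 and 2, $U$ does not increase along $\Vco$-solutions, and stationary values are critical values of $\Psi$. By Sard's theorem and Corollary~\ref{cor:lasalle}, $U$ is constant on $K$. Each $x\in K$ starts a $\Vco$-solution of positive length, so $x\preceq\psi(0)$ for a $\Vco$-flow $\psi$. By Step 2, $\nabla\Psi=0$ at $\psi(t)$ for almost all $t$. Letting $t\downarrow0$ gives $y\in E$ with $x\preceq y$ and $\nabla\Psi=0$ at $y$. By \eqref{eq:rigid}, $p=0$ and $\nabla\Psi=0$ at $x$, and $\Psi=U$ there.
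\end{proof}

\begin{remark}
The splitting is essential here. Take $\Psi=(q^2+\xi^2)/2$ and the trivial splitting. Transits and slow jumps alone show that $\{(1,0,0)\}\times[0,T_2]$ belongs to $\Tav$. It is therefore a limit set in the sense of \cite{CT}, because vanishing errors at the restarts can cancel the slow drift.
\end{remark}

\begin{appendix}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{lemma}{0}

All tolerances $\delta$ below are less than $1$, so all velocities are bounded by $M$. Two operations on a $\delta$-path will be used. Neither changes $u$ or the duration.
\begin{enumerate}
\item[(T)] Translating its points by $e\in\R^n$ gives a $(\delta+|e|)$-path. Hence paths whose endpoints nearly match can be joined.
\item[(A)] If its duration is at least $1$, adding an affine function of $\sigma$ to $z$ moves the two end values of $z$ by any prescribed vectors of norm at most $\eta$, and gives a $(\delta+2\eta)$-path.
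\end{enumerate}

\begin{lemma}\label{lem:paths}
\begin{enumerate}
\item[(a)] The relation $\preceq$ is reflexive, transitive, and closed. The set $R_K$ is closed and contains the classes of its points.
\item[(b)] If $\delta_i\to0$ and the endpoints of $\delta_i$-paths tend to $x$ and $y$, every accumulation point $x'$ of points on these paths satisfies $x\preceq x'\preceq y$.
\item[(c)] Let $x\in R_K$ and $\delta_i\to0$. If $\delta_i$-paths have durations tending to infinity, endpoints approaching $[x]$, and means tending to $v$, then $v\in\Vav(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A single point of $K$ is a $0$-path, which gives reflexivity. Transitivity follows from (T), and closedness from the definition. By (T) and (A), a point $x\in K$ lies in $R_K$ as soon as, for every $\delta$, some $\delta$-path of duration at least $1$ has both endpoints within $\delta$ of $x$. So $R_K$ is closed. If $x\in R_K$ and $y\in[x]$, joining a path for $y\preceq x$, a loop at $x$, and a path for $x\preceq y$ shows $y\in R_K$. For (b), split the paths at the points in question.

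For (c), pass to a subsequence along which the endpoints tend to $y,y'\in[x]$. Fix $\delta$ and $\delta$-paths for $x\preceq y$ and $y'\preceq x$. Join them to the two ends of the $i$th path and apply (T) and (A). For large $i$ this gives a $c\delta$-loop at $x$, with $c$ an absolute constant. The added pieces have fixed duration, so the means of these loops tend to $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
The class $[x]$ is compact, and hence so is $\Vco(x)$. The set $\Vav(x)$ is closed by definition, and nonempty because means are bounded. It is convex because two loops at $x$ can be repeated and concatenated in any proportion, up to an arbitrarily small error. Lemma~\ref{lem:paths}(c), applied to repeated loops, shows that it depends only on $[x]$. By Lemma~\ref{lem:paths}(b), $\delta$-loops at $x$ approach $[x]$ uniformly as $\delta\to0$. By compactness of $\Gamma^K$, the values of $u$ along them approach $F_s([x]\cap C)$, uniformly off null sets. Thus $\Vav(x)\subset\Vco(x)$.

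The set $Y$ is compact, and $\co Y\subset\Vav(x)$ by Lemma~\ref{lem:paths}(c). Assume there is no infinite sequence of jumps in $\Jcal_f^K$. By compactness, for some $N$ there is no string of $N$ such jumps. By compactness again, for small $\delta$, any $N$ consecutive jumps of a $\delta$-path span a duration bounded away from zero. So $\delta_i$-paths of a fixed duration $L$, with $\delta_i\to0$, have boundedly many jumps. By the Arzel\`a--Ascoli theorem, weak compactness of $(u,\dot z)$, and convexity of the values of $F$, a subsequence converges to a $0$-path, and the means converge too.

Given $\beta>0$, choose $L$ so that every $0$-path of duration $L$ in $[x]$ has mean in $Y+\beta\Ball$. For $v\in\Vav(x)$, take $\delta_i$-loops with means tending to $v$, repeated so that their durations tend to infinity. Cut them into pieces of duration $L$ and a shorter remainder. For large $i$, every full piece has mean in $Y+2\beta\Ball$. Hence $v\in\co Y+2\beta\Ball$, and $\beta$ is arbitrary.
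\end{proof}

A \emph{$\delta$-run from index $k_0$} is a finite string of points of $K+\delta\Ball$, joined by steps $x\mapsto x^+$ of the following kinds.
\begin{itemize}
\item Flow steps, with successive indices $k=k_0,k_0+1,\dots$, satisfy $x_r^+=x_r+h_{r,k+1}v_r$ for both $r$, with $(x,v)\in\Gamma^K+\delta\Ball$.
\item Jumps labeled $r$ satisfy $(x,x^+)\in\Jcal_r^K+\delta\Ball$, and $x_s^+=x_s$ if $r=f$.
\end{itemize}
Slow time, fast time, and length are defined as for segments. Translation by $e$ turns a $\delta$-run into a $(\delta+|e|)$-run. The next lemma uses a standard decomposition of the noise; compare \cite{WCK}.

\begin{lemma}\label{lem:noise}
Let $(\Phi,H)$ be a simulation and $K=\omega(\Phi)$. There is $\Phi'$ on the same domain, with $\Phi'-\Phi\to0$, whose late segments are $\delta$-runs for every $\delta>0$.
\end{lemma}

\begin{proof}
If there are finitely many flow steps, take $\Phi'=\Phi$. Otherwise, for each $r$, choose $0=n_0<n_1<\cdots$ with $\tau_{r,n_{l+1}}-\tau_{r,n_l}\in[1,2]$ for large $l$. For $n_l\le k\le n_{l+1}$, put
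\[e_{r,k}:=\sum_{i=n_l}^{k-1}h_{r,i+1}(\hat f_{r,i+1}-f_{r,i}-b_{r,l}),\]
where $b_{r,l}$ is chosen to make the sum vanish at $k=n_{l+1}$. By \eqref{eq:KC}, $b_{r,l}\to0$ and $e_{r,k}\to0$. Let $\Phi'(k,j):=\Phi(k,j)-e_k$. Its flow velocities are $f_{r,k}+b_{r,l}$, and its jumps are translates of those of $\Phi$.

In both cases, the pairs of state and velocity are bounded and accumulate only in $\Gamma^K$. The jump pairs labeled $r$ are bounded and accumulate only in $\Jcal_r^K$. Their distances to these sets therefore tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
By Lemma~\ref{lem:noise}, we may treat the segments as $\delta_i$-runs with $\delta_i\to0$. The indices of their flow steps, if any, tend to infinity. Pass to a subsequence on which the number of slow jumps is constant, and on which the endpoints and slow times of the pieces between slow jumps converge. The slow jumps converge to elements of $\Jcal_s^K$. It thus suffices to treat runs without slow jumps, whose endpoints tend to $x^-,x^+\in K$ and whose slow times tend to $T\ge0$.

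We use the following observation.
\begin{enumerate}
\item[(O)] Consider a $\delta$-run without slow jumps, with slow time $t$ and fast step sizes at most $h$. Freeze its slow state at the initial value, interpolate its fast state linearly in fast time, and set $u=v_s$ on each flow step. The result is a $(\delta+Mt+Mh)$-path whose duration is the fast time.
\end{enumerate}
If $T=0$, then (O) gives $x^-\preceq x^+$, a transit. Assume $T>0$.

\emph{Step 1: the graphical limit.} Let $A_i$ be the set of pairs $(t,x)$, where $x$ is a point of the $i$th run and $t$ is the slow time elapsed at $x$. Along a subsequence, $A_i$ converges in Hausdorff distance to a compact set $A\subset[0,T]\times K$. Each section $A(t)$ is nonempty because the step sizes vanish. The slow state moves at speed at most $M$, so all points of $A(t)$ share a slow block $a(t)$, and $a$ is Lipschitz.

Suppose $t_m<t_m'$, $t_m'-t_m\to0$, $A(t_m)\ni x^m\to x$, and $A(t_m')\ni y^m\to y$. For each $m$, approximate both $(t_m,x^m)$ and $(t'_m,y^m)$ within $\min\{1/m,(t_m'-t_m)/3\}$ by points of a single $A_i$ with $i\ge m$. The first approximant precedes the second in the run, so (O) gives
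\begin{equation}\label{eq:order}
x\preceq y .
\end{equation}
Similarly, $x^-\preceq y$ for all $y\in A(0)$, and $y\preceq x^+$ for all $y\in A(T)$.

\emph{Step 2: one class at almost every time.} Let $B,B'$ be closed balls with rational centers and radii such that no $x\in B$ and $y\in B'$ satisfy $x\preceq y$. Only finitely many sections $A(t)$ meet both balls. Otherwise there would be such times $t_m<t_m'$ with $t_m'-t_m\to0$, contradicting \eqref{eq:order}. Since $\preceq$ is closed, each unrelated pair lies in some such $B\times B'$. Hence, for all but countably many $t\in(0,T)$, we have $x\preceq y$ for all $x,y\in A(t)$. Call these times \emph{good}.

Fix a good $t$ and $\eta_m\downarrow0$. Let $\pi_m$ be the part of the $i(m)$th run with elapsed slow time in $[t,t+\eta_m]$. Choose $i(m)\ge m$ so large that
\begin{itemize}
\item the slow time of $\pi_m$ is $\eta_m+o(\eta_m)$;
\item its slow displacement is $a(t+\eta_m)-a(t)+o(\eta_m)$;
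\item the largest $\rho_k$ along it is $o(\eta_m)$.
\end{itemize}
The points of $\pi_m$ approach $A(t)$ uniformly, and its fast time tends to infinity. Along a subsequence its endpoints tend to some $x,y\in A(t)$. Joining the path given by (O) to a path for $y\preceq x$ shows that $x\in R_K$. So $A(t)\subset[x]\subset R_K$.

Good times are dense, and $A$ and $R_K$ are closed. We can therefore select $\psi(t)\in A(t)\cap R_K$ for every $t\in[0,T]$. Then $\psi_s=a$, the second condition of Definition~\ref{def:flow} holds by \eqref{eq:order}, and $x^-\preceq\psi(0)$, $\psi(T)\preceq x^+$.

\emph{Step 3: the velocity.} Let $t$ be a good time at which $a$ is differentiable. Let $(z_m,u_m)$ be the path obtained from $\pi_m$ by (O), and let $\rho(\sigma)$ equal $\rho_k$ on the flow step of index $k$. Then
\begin{equation}\label{eq:wmean}
\dot a(t)=\lim_{m\to\infty}\frac{\int\rho\,u_m\,d\sigma}{\int\rho\,d\sigma}.
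\end{equation}
The points of $\pi_m$ approach $[\psi(t)]$, so the values of $u_m$ approach $F_s([\psi(t)]\cap C)$ uniformly. Hence $\dot a(t)\in\Vco(\psi(t))$.

Now let $H$ be slowly varying and $\beta>0$. By Lemma~\ref{lem:paths}(c) and contradiction, there are $L,\delta>0$ such that every $\delta$-path of duration $L$ with endpoints within $\delta$ of $[\psi(t)]$ has mean in $\Vav(\psi(t))+\beta\Ball$. Cut the $m$th path into pieces of duration $L$ and a shorter remainder. The remainder contributes $o(\eta_m)$ to both integrals in \eqref{eq:wmean}. On the full pieces, slow variation makes the $\rho$-weighted mean differ from the mean by $o(1)$, uniformly. By convexity, $\dot a(t)\in\Vav(\psi(t))+\beta\Ball$, and $\beta$ is arbitrary.

So $\psi$, preceded and followed by a transit, is the required solution. Convergence of the slow graphs follows from $A_i\to A$.
\end{proof}

We turn to the construction of simulations. Consider a $\delta$-path of duration $L>0$, and let $Z(\sigma)$ be the value of $z$ after all jumps at time $\sigma$. By right continuity of $Z$ and compactness, we may change $u$ on a null set so that, for every $\sigma\in[0,L)$, some $w(\sigma)$ satisfies
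\[((a,Z(\sigma)),(u(\sigma),w(\sigma)))\in\Gamma^K+\delta\Ball.\]
This change is always made below. A \emph{$\delta$-reading from index $k_0$} is a sequence $0=s_{k_0}<\dots<s_{k_1}=L$ with
\[|s_{k+1}-s_k-h_{f,k+1}|\le\delta h_{f,k+1}.\]
Its slow time is $\sum_{k=k_0}^{k_1-1}h_{s,k+1}$. For a fixed path and large $k_0$, a reading is obtained by linearly rescaling the times $\tau_{f,k}-\tau_{f,k_0}$, up to the first one that reaches $L$. Its slow time tends to zero as $k_0\to\infty$, since $\rho_k\to0$.

\begin{lemma}\label{lem:sample}
There is a function $\alpha$, with $\alpha(\delta)\to0$ as $\delta\to0$, with the following property. Take a $\delta$-reading of a $\delta$-path over $a$, with $h_{f,k+1}\le\delta$ for $k\ge k_0$. Suppose that the slow states
\[a_l:=a_{k_0}+\sum_{k=k_0}^{l-1}h_{s,k+1}u(s_k),\qquad k_0\le l\le k_1,\]
lie within $\eta$ of $a$. Then there is an $(\alpha(\delta)+\eta)$-run from index $k_0$, without slow jumps, that has these slow states and whose fast state goes from the first to the last value of $z$.
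\end{lemma}

\begin{proof}
First freeze the slow state at $a$. Perform the jumps of $z$ at $\sigma=0$, so that the fast state is $Z(s_{k_0})$. We now pass from $Z(s_k)$ to $Z(s_{k+1})$, using the slow velocity $u(s_k)$.

If $z$ has no jump in $(s_k,s_{k+1}]$, use one flow step. Its fast velocity $v_f$ is within $M\delta$ of the average of $\dot z$ over this interval, on which $z$ stays within $2M\delta$ of $Z(s_k)$. Consider any sequence of such steps with $\delta\to0$ and $(a,Z(s_k))\to x$. Then $x\in K\cap C$. By Assumption~\ref{ass:basic}, $u(s_k)$ approaches $F_s(x)$ and $v_f$ approaches the convex set $F_f(x)$. Since $F=F_s\times F_f$, the distance of these steps to $\Gamma^K$ tends to zero. By compactness, it does so uniformly as $\delta\to0$.

Otherwise, take a flow step with fast velocity $w(s_k)$. Then jump to the successive post-jump values of $z$ in $(s_k,s_{k+1}]$, replacing the last one by $Z(s_{k+1})$. Each of these jumps is within $3M\delta$ of a jump of the path.

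Finally, replacing $a$ by the states $a_l$ moves each point by at most $\eta$.
\end{proof}

The next lemma is where the step sizes enter the converse.

\begin{lemma}\label{lem:hold}
Let either $V=\Vav$ and $H$ be admissible, or $V=\Vco$ and $H$ be sparse. Let $x\in R_K$, $v\in V(x)$, and $\Delta,\delta>0$. For all large $k_0$, there are a $\delta$-loop at $x$ and a $\delta$-reading of it from index $k_0$ such that
\[\Bigl|\sum h_{s,k+1}-\Delta\Bigr|\le\delta\Delta,\quad
\Bigl|\sum h_{s,k+1}u(s_k)-\Delta v\Bigr|\le2\delta\Delta,\]
where the sums are over $k_0\le k<k_1$.
\end{lemma}

\begin{proof}
In each case we fix a $\delta$-loop at $x$, of duration $P$, and repeat it periodically. We use readings
\[s_k=\tau_{f,k}-\tau_{f,k_0}+\theta_k,\quad\theta_{k_0}=0,\]
with $0\le\theta_{k+1}-\theta_k\le\delta h_{f,k+1}$. Over indices that span fast time at least $P/\delta$, the phase $\theta$ can be steered to any value modulo $P$. A \emph{steering stretch} is a string of indices with fast time in $[P/\delta,P/\delta+1]$. Its slow time is $o(1)$ as $k_0\to\infty$. A final steering stretch makes the reading end at a multiple of $P$.

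\emph{The case $V=\Vav$.} Choose the loop with mean $\bar u$ within $\delta$ of $v$, and choose $N$ with $2M/\sqrt N\le\delta/2$. Take successive blocks of indices $I_1,\dots,I_N$, each of slow time $\Delta/N+o(1)$ and each preceded by a steering stretch. Keep $\theta$ constant on $I_l$, equal to $\vartheta_l$ modulo $P$. The blocks do not depend on these phases. Put
\[d_l:=\sum_{k\in I_l}h_{s,k+1}(u(s_k)-\bar u).\]
Let the $\vartheta_l$ be independent and uniform on $[0,P)$. Then the $d_l$ are independent, have mean zero, and satisfy $|d_l|\le2M\Delta/N+o(1)$. Hence
\[\mathbb{E}\Bigl|\sum_ld_l\Bigr|^2\le4M^2\Delta^2/N+o(1).\]
Some choice of phases therefore gives $|\sum_ld_l|\le\delta\Delta/2+o(1)$, and both estimates follow.

\emph{The case $V=\Vco$.} Write $v=\sum_{l=1}^N\lambda_lv_l$ as a convex combination with $\lambda_l>0$, $(v_l,w_l)\in F(y^l)$, and $y^l\in[x]\cap C$. For small $\delta'>0$, take a $\delta'$-loop at $x$ followed by $\delta'$-paths for $x\preceq y^1\preceq\dots\preceq y^N\preceq x$. At each $y^l$ insert a straight piece of duration $\delta'$ with $(u,\dot z)=(v_l,w_l)$, which is an $M\delta'$-path. If $\delta'$ is small enough, (T) and (A) yield a $\delta$-loop at $x$ with $u=v_l$ on an interval $[\sigma_l,\sigma_l+\delta')$ for each $l$.

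Take $S$ from Definition~\ref{def:steps} with $\eta=\delta'/2$ and $L=P/\delta>2\eta$. By \eqref{eq:sparse1}, $S$ is a union of clusters, each spanning fast time at most $\eta$, that are separated by fast time at least $L$. Each cluster beyond $k_0$ has slow time $o(1)$.

After an initial steering stretch, take consecutive blocks $I_l$ of slow time $\lambda_l\Delta+o(1)$. Keep $\theta$ constant across each cluster contained in a block. Steer it in the preceding gap so that, for a cluster in $I_l$, $s_k=\sigma_l$ modulo $P$ at its first index. Then $u(s_k)=v_l$ throughout that cluster. The remaining indices lie in the two steering stretches, in at most $N+1$ clusters cut by ends of blocks, or outside $S$. By \eqref{eq:sparse2}, their total slow time is $o(1)$. Both errors in the statement are thus $o(1)$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $V$ and $H$ be as in Lemma~\ref{lem:hold}, and consider a $V$-solution in $K$ from $x$ to $y$ of length $\ell$. For every $\delta>0$ and all large $k_0$, some $\delta$-run from index $k_0$ starts within $\delta$ of $x$, ends within $\delta$ of $y$, and has length at least $\ell-\delta$.
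\end{lemma}

\begin{proof}
The property is preserved under finite concatenation, since runs can be translated and $\delta$ is arbitrary. A slow jump is itself a run. For a transit, take a $\delta$-path from the definition of $\preceq$. If its duration is zero, it is already a run. Otherwise, apply Lemma~\ref{lem:sample} to a reading of slow time $o(1)$.

It remains to treat a $V$-flow $\psi$ on $[0,T]$. Below, $O(\delta)$ involves constants that depend only on $M$ and $T$.

By Definition~\ref{def:flow} and compactness, there is $\eta\in(0,\delta]$ such that, whenever $0<t'-t\le2\eta$, the pair $(\psi(t),\psi(t'))$ is within $\delta$ of a pair $(x',y')$ with $x'\in R_K$ and $x'\preceq y'$. Join a $\delta$-loop at $x'$ to a $\delta$-path for $x'\preceq y'$, and apply (T) and (A). This gives a $9\delta$-path over $\psi_s(t)$, of duration at least $1$, whose fast state goes exactly from $\psi_f(t)$ to $\psi_f(t')$. Call it a \emph{connector}.

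Partition $[0,T]$ into intervals of length at most $\eta$. On each, the average of $\dot\psi_s$ is within $\delta$ of a finite convex combination of values $\dot\psi_s(t_b)\in V(\psi(t_b))$, taken at interior times $t_b$. Let $\Delta_b>0$ be the coefficient of $\dot\psi_s(t_b)$ multiplied by the length of the interval. List all these times as
\[0=t_0<t_1<\dots<t_N<t_{N+1}=T.\]
Consecutive times differ by at most $2\eta$, each $\Delta_b\le\delta$, and $\sum_b\Delta_b=T$. Moreover, for $1\le b\le N$,
\begin{equation}\label{eq:riemann}
\psi_s(0)+\sum_{b'\le b}\Delta_{b'}\dot\psi_s(t_{b'})=\psi_s(t_b)+O(\delta).
\end{equation}

Starting from $\psi(0)$ at index $k_0$, read the connector from $t_0$ to $t_1$. Then, for $b=1,\dots,N$, read the loop of Lemma~\ref{lem:hold} for the data $\psi(t_b)$, $\dot\psi_s(t_b)$, $\Delta_b$, followed by the connector from $t_b$ to $t_{b+1}$. The fast endpoints match exactly. The $N+1$ connectors are fixed before $k_0$, so their total slow time is $o(1)$. The errors in slow displacement from Lemma~\ref{lem:hold} add up to at most $2\delta T$.

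By \eqref{eq:riemann}, the slow state therefore stays within $O(\delta)$ of $\psi_s(t_b)$ while a path over $\psi_s(t_b)$ is read. Lemma~\ref{lem:sample} gives an $(\alpha(9\delta)+O(\delta))$-run that ends within $O(\delta)$ of $\psi(T)$ and has slow time at least $(1-\delta)T$. As $\delta$ is arbitrary, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Limit sets are transitive.} Let $\Phi$, $K$, and $V$ be as in Theorem~\ref{thm:track}, and fix $x,y\in K$ and $\tau,\eps>0$. By that theorem and contradiction, every late segment with length in $[\tau+1,2\tau+3]$ has endpoints within $\eps/2$ of those of a $V$-solution of length at least $\tau$. Choose a late segment of length at least $\tau+1$ that starts within $\eps/2$ of $x$ and ends within $\eps/2$ of $y$. Late steps have length at most $1$, so it can be cut into consecutive segments with lengths in $[\tau+1,2\tau+3]$. The corresponding solutions satisfy Definition~\ref{def:trans}, with their last points as the intermediate points. Hence $\Lcal(H)\subset\Tco$, and $\Lcal(H)\subset\Tav$ if $H$ is slowly varying.

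\emph{Transitive sets are limit sets.} Let $V$ and $H$ be as in Lemma~\ref{lem:hold}, let $K$ be $V$-transitive, and fix $x^*\in K$. For each integer $m>5$, apply Definition~\ref{def:trans} repeatedly with $\tau=2$ and $\eps=1/m$. This gives a finite list of points of $K$, beginning and ending at $x^*$, that is $1/m$-dense in $K$. By Lemma~\ref{lem:realize}, from any large index, consecutive points of the list are within $2/m$ of the endpoints of a $1/m$-run of length at least $1$.

We move these endpoints onto the listed points, which requires displacements $e^-,e^+$ of norm at most $2/m$. If the run has a slow jump, translate the part before that jump by $e^-$ and the part after it by $e^+$. Otherwise its slow time $T$ is at least $1$, and we add
\[e^-+(t/T)(e^+-e^-)\]
to each point at which the elapsed slow time is $t$. This changes slow velocities by at most $4/m$ and fast velocities by at most $4\rho_k/m$. Fast jumps still leave the slow state unchanged. Once $\rho_k\le1$, the result in either case is a $5/m$-run.

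Call a $5/m$-run an \emph{$m$-tour} if it starts and ends at $x^*$, has length at least $1$, and passes within $1/m$ of every point of $K$. We have shown that there is $k(m)$ such that an $m$-tour exists from every index $k\ge k(m)$.

Suppose that, for infinitely many $m$, some $m$-tour has no flow step. Such tours do not depend on the index, and we let $\Phi$ be their concatenation in increasing order of $m$. Otherwise there is $m_0$ such that every $m$-tour with $m\ge m_0$ has a flow step. In that case, let $\Phi$ rest at $x^*$ for $k(m_0)$ flow steps. Then, for $m=m_0,m_0+1,\dots$, append one or more $m$-tours until the index is at least $k(m+1)$.

In both cases $\Phi$ is bounded, has infinite length, and satisfies $\omega(\Phi)=K$. Its late segments are $\delta$-runs for every $\delta>0$. Definition~\ref{def:sim} holds with $f_k:=\hat f_{k+1}$. This proves (a), (b), and (c).

\emph{Proof of (d).} Let $\mathbb{T}\subset\mathbb{C}^2\cong\R^4$ be the product of two unit circles, and fix $y\in\mathbb{T}$. Take $C=\R\times\mathbb{T}$, $D=\emptyset$, and
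\[F_s=|x_f-y|,\quad F_f=Qx_f,\quad Q=\operatorname{diag}(\mathrm{i},\sqrt2\,\mathrm{i}).\]
Every forward orbit of the fast flow is dense in $\mathbb{T}$, so $K=\{0\}\times\mathbb{T}$ is a single class. Since $0\in\Vco$, constant functions are $\Vco$-flows, and $K\in\Tco$.

Suppose $K\in\Lcal(H)$. We show that $H$ is sparse. The simulation has finitely many jumps. Let $(a_k,z_k)$ be the state at the flow step of index $k$ of the sequence given by Lemma~\ref{lem:noise}. Then $a_k\to0$, and the velocities are $|z_k-y|+o(1)$ and $Qz_k+o(1)$. Summing the slow increments gives
\begin{equation}\label{eq:conc}
\lim_{n\to\infty}\sum_{k\in\Ical_{s,n,1}}h_{s,k+1}|z_k-y|=0.
\end{equation}
Let $0<\eta<L$. The fast flow has no periodic orbit in $\mathbb{T}$, so
\[4\gamma:=\min_{\sigma\in[\eta,L]}|e^{\sigma Q}y-y|>0.\]
By Gr\"onwall's inequality, there is $k_0$ such that $|z_{k'}-e^{\sigma Q}z_k|\le\gamma$ whenever $k\ge k_0$ and $\sigma=\tau_{f,k'}-\tau_{f,k}\in[0,L]$. Put
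\[S:=\{k\ge k_0:|z_k-y|\le\gamma\}.\]
Then \eqref{eq:conc} implies \eqref{eq:sparse2}. If $k,k'\in S$ and $\sigma=\tau_{f,k'}-\tau_{f,k}\in(\eta,L)$, then $|e^{\sigma Q}y-y|\le3\gamma$, because $e^{\sigma Q}$ is an isometry. This is impossible, so \eqref{eq:sparse1} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lasalle}]
Extend $U$ continuously to $\R^n$. If $U$ is not constant on $K$, choose a value $c$ that is not stationary and satisfies $\min_KU<c<\max_KU$. No late segment with length in $[1,3]$ leads from $\{U\le c\}$ to $\{U\ge c\}$, since Theorem~\ref{thm:track} would then make $c$ stationary. Every late segment of length at least $1$ can be cut into segments with lengths in $[1,3]$. As $\Phi$ visits $\{U<c\}$ at arbitrarily late times, it eventually remains there. This contradicts $\max_KU>c$.
\end{proof}

\end{appendix}
\end{document}
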